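\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Prof}{\mathcal{P}}
\newcommand{\Sz}{\mathsf{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\emd}[1]{\|#1\|_{\mathrm{EM}}}

\title{Margin Bounds for Earthmover Prototypes\\ with Subpolynomial Dependence on the Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multiclass nearest-prototype classification of histograms under the
earthmover distance. A prototype on the grid $[\Delta]^2$ has $\Delta^2-1$ free
parameters, and for small margins the known risk bounds need a sample of size
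polynomial in $\Delta$. We prove that, for every fixed relative margin,
$\exp(O(\sqrt{\log\Delta}\,\log\log\Delta))=\Delta^{o(1)}$ examples per prototype
suffice. The bound holds over every doubling ground space, does not depend on
the number of classes, and assumes nothing about the sampling distribution.
It follows from a compression theorem: relative to any $n$ histograms, every
other histogram has a description of $\Delta^{o(1)}\log n$ bits and one scalar
that determines all $n$ distances up to a factor $1\pm\eps$.
The description is the part of an accelerated optimization procedure that is
needed to estimate its value. We also obtain the corresponding bound $m^{o(1)}$
for clouds of $m$ points, and coresets for earthmover clustering whose size is
subpolynomial in the support size.
\end{abstract}

\section{Introduction}
In a Hilbert space, a margin makes the dimension irrelevant to generalization.
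\citet{KW14} developed a multiclass margin theory for general metric spaces,
motivated by distances such as the earthmover that do not embed well in
Hilbert space. They pointed out what is lost in the passage: every metric risk
bound known to them depends on a dimension or on covering numbers.
For the earthmover distance the loss is severe. Histograms on $N$ bins form a
space of doubling dimension $\Theta(N)$, and the sample complexity of Lipschitz
classifiers is exponential in this quantity.

Some restriction on the classifier is therefore needed. We consider the nearest-neighbor
rule on $q$ labeled prototypes, which may be arbitrary histograms.
In Hilbert space this class contains the halfspaces and has dimension-free margin bounds
\citep{CGNT02}. For the earthmover distance, counting parameters gives a
sample complexity of $\tilde O(qN)$. Two obstacles stand in the way of doing better:
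\begin{itemize}
\item[(i)] The triangle inequality suffices only for very large margins. In a general metric
space, even a single ball can be unlearnable unless its outer radius exceeds three times its inner
radius \citep{ALMW26}.
\item[(ii)] A margin of $1+\gamma$ is destroyed by any approximation coarser than $1+\gamma$.
The known embeddings and sketches of subpolynomial size lose a factor
that grows with the resolution.
\end{itemize}

\paragraph{Main results.}
Let the bins form a metric space of doubling dimension $D$ and aspect ratio
$\Delta$, and put
\begin{equation}\label{eq:S}
\Sz(\eps)=\exp\Bigl(C\sqrt{\log\Delta}\,\log\log\Delta\Bigr),
\qquad C=(2^D/\eps)^{O(D)}.
\end{equation}
We show (Theorem~\ref{thm:risk}) that the risk of every $q$-prototype
classifier exceeds its empirical loss at relative margin $\gamma$ by at most a term of order
\[
\sqrt{\frac{q\,\Sz(\gamma)\log n}{n}},
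\]
where $n$ is the sample size. The number of classes does not appear.
On a grid of fixed dimension and for fixed $\gamma$, the cost of a prototype drops from
$\tilde O(N)$ to $N^{o(1)}$.

Our main technical result is Theorem~\ref{thm:summary}.
A vector $v$ of earthmover norm at most $1$ has a random summary of
$\Sz(\eps)$ bits, from which the norm of $u+v$ can be estimated within $\eps$
for any given $u$ of norm at most $1$.
To prove it, we write this norm as the approximate maximum of a smooth, locally computable
concave function. The maximum is over a subspace of a Hilbert space \emph{whose inner product depends only on $v$}.
An accelerated method then needs only $O(\sqrt{\log\Delta})$ rounds.
In each round, the projection onto the subspace can be replaced by a random matrix
with $(\log\Delta)^{O(1)}$ entries per row, so a random coordinate of the last iterate
depends on few inputs. The square root is essential. After
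$\log\Delta$ rounds, a coordinate could depend on every bin.

Section~\ref{sec:ext} gives two further consequences. For clouds of $m$ points in any
doubling space, such as $\R^2$ or $\R^3$, one may replace $\Delta$ by $m$.
Also, $q$-median clustering under the earthmover distance, which includes the
$1$-Wasserstein barycenter, has coresets of size $O(q^3\,\Sz(\eps)\log n)$.

These bounds are not fully dimension-free, and we prove no matching lower bound.
The constant $C$ is large, so the improvement is asymptotic in $\Delta$.
The guarantees are statistical: we do not give an efficient method for training the prototypes.

\paragraph{Related work.}
Table~\ref{tab} compares the risk bounds.
\citet{AR18} analyze prototypes in general distance spaces through covering
numbers of the space. The coreset bounds we know for Wasserstein barycenters grow at
least linearly with the support size \citep{ISZ21,BCJ22}.

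The earthmover distance on a grid embeds into $L_1$ with distortion
$O(\log\Delta)$ \citep{Cha02,IT03}, and growing distortion is unavoidable already in
the plane \citep{NS07,GO26}. The closest result to our compression theorem is the planar sketch of
\citet{ADIW09}, which has size about $\Delta^{\alpha}$ and approximation factor
$O(1/\alpha)$; see \citet{AKR15} for lower bounds.
Their sketch is linear and oblivious. Ours is neither, since its error is measured against a reference
point known to both sides. In learning, the sample supplies that point.

Several ingredients of the proof are borrowed.
The link between one-way communication and capacity goes back to \citet{KNR99}, and
Lemma~\ref{lem:entropy} is in the spirit of the approximate centroid sets of \citet{CSS21}.
Our graph is the standard spanner on a hierarchy of nets \citep{GGN06}.
First-order methods for transportation with polylogarithmically many rounds are due to
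\citet{She17} and \citet{KNP19}. \citet{LRS13} combined the acceleration of \citet{Nes83} with
electrical projections to compute maximum flows. Estimating the output of a few-round
algorithm by local simulation is an idea of \citet{PR07}.
Appendix~\ref{app:sur} uses discrete forms of Lipschitz truncation \citep{AF84} and of Whitney's
partition of unity. The one deep result we invoke is the localization
theorem of \citet{SRS18}.

\begin{table}
\centering
\begin{tab%
ular}{l|l|l}
Source & setting & complexity $\tilde O(\cdot)$\\ \hline
\citet{KW14} & earthmover, Lipschitz scores & $\gamma^{-O(N)}\log k$\\
parameter counting & earthmover, prototypes & $qN$\\
\citet{CGNT02} & Hilbert space, prototypes & dimension-free\\
this paper & earthmover, prototypes & $q\,N^{o(1)}$
\end{tabular}
\caption{Complexity terms for $k$ classes and a fixed margin $\gamma$.
The earthmover rows refer to a grid of fixed dimension with $N$ bins.}
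\label{tab}
\end{table}

\section{Preliminaries}
\paragraph{The ground space.}
Let $(Z,d)$ be a metric space with $N\ge2$ points whose nonzero distances lie in
$[1,\Delta]$, where $\Delta\ge16$. Balls $B(x,r)$ are closed.
We assume that each ball is covered by $2^D$ balls of half its radius, where $D\ge1$.
Hence for $t\ge1$, an $r$-separated subset of a ball of radius $tr$ has at most
$(2t)^{O(D)}$ points. We call this the \emph{packing bound}.
In particular, $\log N=O(D\log\Delta)$.
The absolute constant hidden in (\ref{eq:S}) may change between statements.

\paragraph{The earthmover distance.}
For $u\in\R^Z$ with zero sum and $f:Z\to\R$, write $u(f)=\sum_xu(x)f(x)$ and
\[
\emd{u}=\max\{u(f): f \text{ is $1$-Lipschitz}\}.
\]
By Kantorovich duality, this is the least cost of transporting the negative part of $u$
onto its positive part. The instance space $\X$ consists of all probability measures on
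$Z$, with the metric $W(\mu,\nu)=\emd{\mu-\nu}$.

\paragraph{The learning framework.}
The label set $\Y$ is finite or countably infinite, and $(X_i,Y_i)_{i=1}^n$ are iid
from an arbitrary distribution on $\X\times\Y$.
A \emph{$q$-prototype classifier} $g$ is given by $q$ labeled points of $\X$ and
predicts the label of a nearest one. For an example $(\mu,y)$, let $W_g^+(\mu,y)$ be
the distance from $\mu$ to the nearest prototype labeled $y$, and $W_g^-(\mu,y)$
the distance to the nearest one with another label ($\min\emptyset=\infty$).
The empirical loss at relative margin $\gamma$ is
\[
\widehat{\mathcal L}_\gamma(g)=\frac1n\bigl|\{i: W_g^-(X_i,Y_i)\le(1+\gamma)W_g^+(X_i,Y_i)\}\bigr|.
\]

\paragraph{Electrical projections.}
Consider a connected graph on $N\ge2$ vertices, with edges $e$ oriented from $e^-$ to $e^+$
and arbitrary conductances $c_e>0$.
Its \emph{transfer impedance matrix} $\Pi$ is the Euclidean orthogonal projection onto the space of
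vectors $\bigl(\sqrt{c_e}\,(f(e^+)-f(e^-))\bigr)_e$.
\citet{SRS18} proved that the matrix of absolute values of its entries has small spectral norm:
\begin{equation}\label{eq:srs}
\bigl\|(|\Pi_{eg}|)_{e,g}\bigr\|_{2\to2}=O(\log^2N).
\end{equation}
Parallel edges are allowed, since merging them does not change this norm.

\section{Risk bounds}
Section~\ref{sec:entropy} states the compression theorem and derives from it an
entropy bound with multiplicative error. Section~\ref{sec:margin} turns the latter into a risk bound.

\subsection{Bounding the entropy of distance functions}\label{sec:entropy}
\begin{theorem}\label{thm:summary}
For every $(Z,d)$ as above and $\eps\in(0,\frac12]$, there are a randomized encoder
and a deterministic decoder with the following property.
The encoder maps each $v$ with $\emd v\le1$ to a string of at most $\Sz(\eps)$ bits.
For each $u$ with $\emd u\le1$, the decoder, given $u$ and this string, outputs
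$\emd{u+v}$ up to an additive error $\eps$, with probability at least $2/3$.
\end{theorem}
The proof occupies Section~\ref{sec:alg}.
To apply the theorem, we center each prototype at its nearest sample point.
A \emph{profile} is a vector $p\in([0,\infty)\cup\{\star\})^n$, and $p[t]$ denotes the result of
substituting the number $t$ for every $\star$.

\begin{lemma}\label{lem:entropy}
Let $\eps\in(0,\frac12]$, $n\ge2$ and $\mu_1,\dots,\mu_n\in\X$.
There is a set $\Prof$ of profiles with $\log|\Prof|\le\Sz(\eps)\log n$ such that
for every $\nu\in\X$, some $p\in\Prof$ and $t\ge0$ satisfy
\[
\bigl|p[t]_i-W(\mu_i,\nu)\bigr|\le\eps\,W(\mu_i,\nu),\qquad i=1,\dots,n.
\]
\end{lemma}
\begin{proof}
It suffices to achieve relative error $2\eps$.
Let $\mu_0$ be a point of the list nearest to $\nu$, and put $t=W(\mu_0,\nu)$,
$t_i=W(\mu_i,\mu_0)$ and $W_i=W(\mu_i,\nu)\ge t$.

If $t_i\le\eps t$, set $p_i=\star$. This is valid because $t\le W_i\le(1+\eps)t$.
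Otherwise, if $t_i\ge t/\eps$, set $p_i=t_i$. Here $|W_i-t_i|\le t\le\eps t_i\le2\eps W_i$.

The remaining indices, if there are any, satisfy $\eps t<t_i<t/\eps$. Let $\sigma$ be the largest
value of $t_i/\eps$ among them, so that $t\le\sigma\le t/\eps^2$.
Apply Theorem~\ref{thm:summary} with accuracy $\eps^3$ to
\[
v=(\mu_0-\nu)/\sigma,\qquad u=(\mu_i-\mu_0)/\sigma .
\]
Concatenate $O(\log n)$ independent encodings of $v$ and take the median of the decoder's answers.
With positive probability, the median is accurate for all remaining $i$ at once.
Fix a concatenation for which this happens, and let $p_i$ be $\sigma$ times the median.
Then $|p_i-W_i|\le\eps^3\sigma\le\eps W_i$.

The profile is determined by the index of $\mu_0$, the sizes of the first two groups of indices,
and a string of $O(\Sz(\eps^3)\log n)$ bits. Counting these choices proves the lemma.
\end{proof}

\subsection{Multiclass margin bound}\label{sec:margin}
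\begin{theorem}\label{thm:risk}
Fix $\gamma\in(0,1]$, $\delta\in(0,1)$ and $n\ge2$.
With probability at least $1-\delta$, for all $q\ge1$ and all $q$-prototype classifiers $g$,
\[
\P(g(X)\ne Y)\le\widehat{\mathcal L}_\gamma(g)
+O\left(\sqrt{\frac{q\,\Sz(\gamma)\log n+\log(1/\delta)}{n}}\right).
\]
\end{theorem}
\begin{proof}
The claim is trivial for $q>n$, so fix $q\le n$.
Apply Lemma~\ref{lem:entropy} with $\eps=\gamma/10$ to a double sample of $2n$ labeled points.
For a classifier $g$, replace the distances to its prototypes by their approximations
$p^1[t_1],\dots,p^q[t_q]$, and let $\widetilde W^\pm$ be the resulting versions of $W_g^\pm$.
Let $b_g\in\{0,1\}^{2n}$ indicate the points at which $\widetilde W^-\le(1+\gamma/2)\widetilde W^+$.
Since $(1+\eps)/(1-\eps)\le1+\gamma/4$, at each point
\[
W_g^-\le W_g^+\quad\Longrightarrow\quad b_g=1\quad\Longrightarrow\quad W_g^-\le(1+\gamma)W_g^+ .
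\]
The left-hand condition holds whenever $g$ errs.

We count the possible vectors $b_g$. There are $|\Prof|^q$ choices of profiles.
Labels absent from the double sample are interchangeable, so there are at most $(2n+1)^q$ relevant
choices of labels. Given these choices, $b_g$ is determined by the signs of at most
$2nq^2$ affine functions of $(t_1,\dots,t_q)$, and these have $(nq)^{O(q)}$ sign patterns.
Thus the number $M$ of vectors $b_g$ satisfies $\log M=O(q\,\Sz(\gamma)\log n)$.

Let $n\alpha^2\ge2$. By the ghost sample argument, the probability that some $g$ has risk above
$\widehat{\mathcal L}_\gamma(g)+\alpha$ is at most twice the probability that some $g$ has error above
$\widehat{\mathcal L}_\gamma(g)+\alpha/2$ on a second sample. In the latter event, the means of $b_g$ on the two
halves differ by more than $\alpha/2$. Condition on the $n$ unordered pairs of examples, define the vectors $b_g$,
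and then swap each pair at random. Hoeffding's inequality bounds the original probability by $2Me^{-n\alpha^2/8}$.
A union bound over $q\le n$ finishes the proof.
\end{proof}

\section{Algorithm}\label{sec:alg}
We now construct the encoder and decoder of Theorem~\ref{thm:summary}.
Let $1/\eta=\lceil2^{c_0D}/\eps\rceil$, where $c_0$ is a sufficiently large absolute constant.
It suffices to achieve error $O(\eta)$.
The letter $K$ stands for quantities bounded by $\eta^{-O(D)}$, and may change from line to line.

\paragraph{The graph.}
Put $L=\lceil\log_2\Delta\rceil+1$ and $Z_0=Z$. For $1\le j\le L$, let $Z_j$ be a maximal subset
of $Z_{j-1}$ with pairwise distances at least $2^j$. Then $Z_L$ is a single point.
For $x\in Z$, set $x_0=x$ and let $x_j$ be a point of $Z_j$ nearest to $x_{j-1}$.
We have $d(x_{j-1},x_j)<2^j$ and $d(x,x_j)<2^{j+1}$, and $x_j=x$ whenever $x\in Z_j$.

An \emph{edge of level $j$} is a triple $e=(x,y,j)$ with $x,y\in Z_j$ and
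$d(x,y)\le2^j\eta^{-3}$. Loops are included. Write $e^-=x$, $e^+=y$, $|e|=d(x,y)$ and
\[
\nabla f(e)=\frac{f(e^+)-f(e^-)}{|e|},
\]
with $\nabla f(e)=0$ on loops. Let $E$ be the set of edges.
For $e$ of level $j$, let $\Nb(e)$ consist of the level-$j$ edges $g$ with
$d(g^-,e^-)\le2^j\eta^{-3}$. The packing bound gives $|\Nb(e)|\le K$ and $|E|\le KLN$.

The \emph{canonical path} from $x$ to $y$ is $x_0,\dots,x_j,y_j,\dots,y_0$, where $j$ is the least
level at which $(x_j,y_j,j)$ is an edge. Its other edges are $(x_i,x_{i+1},i)$ and $(y_{i+1},y_i,i)$ for $i<j$.
If $j=0$, its length is $d(x,y)$. If $j\ge1$, its length is at most $d(x,y)+2^{j+3}$,
while minimality of $j$ gives $d(x,y)\ge2^{j-2}\eta^{-3}$.
In both cases the length is at most $(1+\eta)d(x,y)$.

Route an optimal transportation plan for $u$ along canonical paths, and let $u_e$ be the flow
through $e$ times $|e|$. Then $u_e\ge0$, $u_e=0$ on loops, and
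\[
u(f)=\sum_eu_e\nabla f(e),\qquad\sum_eu_e\le2 .
\]
The decoder fixes these coefficients as a function of $u$. The encoder does the same for $v$, and
then rounds each $v_e$ down to a multiple of $1/Q$, where $Q=N|E|/\eta$.
Hence $\emd{u+v}$ is within $\eta$ of
\[
\opt=\max\Bigl\{\sum_e(u_e+v_e)\nabla f(e): f\text{ is $1$-Lipschitz}\Bigr\}\in[0,4].
\]

\paragraph{Weights and records.}
Let $m_u$ be the measure on $Z$ that places mass $u_e$ at $e^-$ for each edge $e$.
Define $m_v$ likewise, but add to it the uniform probability measure on $Z$.
Put $s_j=2^j\eta^{-6}$ and
\[
w(c,j)=m_v\bigl(B(c,4s_j)\bigr)\quad(c\in Z_j),\qquad w_e=w(e^-,j)\quad(e\text{ of level }j).
\]
Thus $w_e\ge\max\{v_e,1/N\}$.
Each point contributes its mass to at most $K$ edges per level, so
\begin{equation}\label{eq:R}
1\le R:=\sum_ew_e\le KL .
\end{equation}
From now on, $\R^E$ carries the inner product $\langle a,b\rangle=\sum_ew_ea_eb_e$ and its norm
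$\|\cdot\|$. The gradient $\Psi'$ of a function $\Psi:\R^E\to\R$ is taken in this inner product.

The \emph{record} of an edge $e$ consists of $e$, $v_e$, and the numbers $w(c,i)$ for all levels $i$
and all $c\in Z_i\cap B(e^-,100s_i)$. It holds at most $KL$ multiples of $1/Q$ in $[0,3]$,
and so takes $(KL)^{O(1)}$ bits. Weights and records depend on $v$ alone.

\paragraph{A smooth local objective.}
The next lemma replaces the Lipschitz constraint by a penalty.
Its smoothness constant does not depend on $L$, even though the
weights were chosen without knowledge of $u$. The proof is in Appendix~\ref{app:sur}.

\begin{lemma}\label{lem:sur}
There is a number $1\le\beta\le K$, depending only on $\eta$ and $D$, such that to each $u,v$ one can
associate a concave differentiable function $\Psi=\sum_{e}\Psi_e$ on $\R^E$ with the following properties.
\begin{enumerate}
\item[(i)] $\Psi(\nabla f)\le\opt+O(\eta)$ for every $f:Z\to\R$, and
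$\Psi(\nabla f^*)\ge\opt-O(\eta)$ for some $1$-Lipschitz $f^*$.
\item[(ii)] For all $a,b\in\R^E$ we have $\max_e|\Psi'(a)_e|\le\beta$,
\[
\|\Psi'(a)-\Psi'(b)\|\le\beta\|a-b\|,\quad\text{and}\quad
\sum_e\frac{\Psi_e(a)^2}{w_e}\le\beta(R+\|a\|^2).
\]
\item[(iii)] $\Psi_e(a)$ and $\Psi'(a)_e$ are determined by $u$, the record of $e$, and the
restriction of $a$ to $\Nb(e)$.
\end{enumerate}
\end{lemma}

\paragraph{Maximizing the objective.}
Let $P$ be the orthogonal projection of $\R^E$ onto $\{\nabla f: f\in\R^Z\}$.
The near-maximizer $\nabla f^*$ has norm at most $\sqrt R$. Accordingly, set
\[
T=\bigl\lceil\sqrt{\beta R/\eta}\,\bigr\rceil\le K\sqrt L,\qquad\tau=\frac{\eta}{T^6\sqrt R}.
\]
Starting from $a_0=z_0=0$, for $t=0,\dots,T-1$ let $\theta_t=2/(t+2)$ and
\begin{equation}\label{eq:iter}
\begin{aligned}
b_t&=(1-\theta_t)a_t+\theta_tz_t,\\
z_{t+1}&=z_t+\frac{t+1}{2\beta}\bigl(P\Psi'(b_t)+\xi_t\bigr),\\
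a_{t+1}&=(1-\theta_t)a_t+\theta_tz_{t+1}.
\end{aligned}
\end{equation}
This is Nesterov's method with errors $\xi_t$, which need not lie in the range of $P$.
Appendix~\ref{app:acc} verifies that polynomially small errors do no harm.

\begin{lemma}\label{lem:acc}
If $\|\xi_t\|\le\tau$ for all $t$, then $|\Psi(a_T)-\opt|=O(\eta)$ and $\|a_T\|\le2T^2\sqrt R$.
\end{lemma}

\paragraph{Sampling the projection.}
Apart from zero rows and columns at the loops, the matrix $(\sqrt{w_e}\,P_{eg}/\sqrt{w_g})$ is the
transfer impedance matrix for the conductances $w_e/|e|^2$.
By (\ref{eq:srs}), the matrix $(|P_{eg}|)$ has operator norm $O(\log^2N)$ with respect to $\|\cdot\|$.
Applying it to the all-ones vector shows that the integers
$\rho_e=1+\lfloor\sum_g|P_{eg}|\rfloor$ satisfy
\begin{equation}\label{eq:rho}
\|\rho\|^2=O(R\log^4N)\le(KL)^{O(1)}.
\end{equation}
Since $w_e\ge1/N$, each $\rho_e$ can be written in $KL$ bits.

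Let $J$ be an integer to be fixed shortly.
For every round $t$ and edge $e$, the encoder independently draws $J$ \emph{signed samples}.
Each equals $(g,\operatorname{sign}P_{eg})$ with probability $|P_{eg}|/\rho_e$, for $g\in E$,
and equals $(e,0)$ with the remaining probability.
Define $(P_tb)_e$ to be $\rho_e$ times the average of $\sigma b_g$ over these $J$ samples $(g,\sigma)$.
For fixed $b$ this is an unbiased estimate of $(Pb)_e$, and
\[
\E\|P_tb-Pb\|^2\le\frac{\|\rho\|^2}{J}\max_gb_g^2 .
\]
We run (\ref{eq:iter}) with $\xi_t=(P_t-P)\Psi'(b_t)$.
As $b_t$ is independent of $P_t$, Markov's inequality and Lemma~\ref{lem:sur}(ii) show that the
hypothesis of Lemma~\ref{lem:acc} fails with probability at most $T\beta^2\|\rho\|^2/(J\tau^2)$.

Finally, the encoder draws $J$ independent \emph{root} edges, choosing $e$ with probability $w_e/R$.
The output is the average of $R\,\Psi_e(a_T)/w_e$ over the roots.
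Given $a_T$, its mean is $\Psi(a_T)$ and its variance is at most $\beta R(R+\|a_T\|^2)/J$.
By (\ref{eq:R}), (\ref{eq:rho}), Lemma~\ref{lem:acc} and Chebyshev's inequality, some $J=(KL)^{O(1)}$
makes the output equal to $\opt\pm O(\eta)$ with probability at least $2/3$.

\paragraph{The summary.}
None of the random choices above depends on $u$. By Lemma~\ref{lem:sur}(iii), the output is
determined by $u$, $R$, the records of the roots $e$, and the coordinates of $a_T$ on the sets $\Nb(e)$.
Likewise, coordinate $e$ of the pair $(a_{t+1},z_{t+1})$ is determined by $u$ and the following:
\begin{enumerate}
\item the integer $\rho_e$, the $J$ signed samples $(g,\sigma)$ drawn for $(t,e)$, and the records of these edges $g$;
\item the coordinates of $(a_t,z_t)$ at $e$ and on the $J$ sets $\Nb(g)$.
\end{enumerate}
Unrolling this recursion down to $a_0=z_0=0$ gives a tree of depth $T+1$ and degree at most $1+KJ$,
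which the encoder can construct without knowing $u$.
The summary lists $R$, the records of the roots, and the data of item~1 at each node of the tree.
Its length is at most
\[
(KL)^{O(T)}\le\exp\bigl(K\sqrt L\log L\bigr).
\]
Since $K=(2^D/\eps)^{O(D)}$, this proves Theorem~\ref{thm:summary}.\hfill$\square$

\section{Extensions}\label{sec:ext}
We first remove the aspect ratio from the bounds for point clouds, and then pass from
classification to clustering.

\subsection{Point clouds}
An \emph{$m$-point cloud} is the uniform measure on a multiset of $m$ points.
Optimal transportation between two clouds is achieved by a matching.

\begin{theorem}\label{thm:cloud}
Let the ground space be any metric space of doubling dimension $D$, possibly infinite and unbounded,
and let $\X$ be its set of $m$-point clouds, $m\ge16$.
Then Lemma~\ref{lem:entropy} and Theorem~\ref{thm:risk} hold with $m$ in place of $\Delta$ in (\ref{eq:S}).
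\end{theorem}
\begin{proof}
The proof of Lemma~\ref{lem:entropy} invokes Theorem~\ref{thm:summary} only after $\mu_0$ and $\sigma$ have been
specified, and only for clouds within distance $\sigma$ of $\mu_0$. We may therefore use a
ground space that depends on $\mu_0$ and $\sigma$.

Rescale so that $\sigma=1$. All atoms of these clouds lie within distance $m$ of $\supp\mu_0$.
Move each atom to the nearest point of a maximal $\eps^3$-separated subset $Z$ of this neighborhood.
Distances between the clouds change by at most $2\eps^3$ and are now below $3$.
Hence optimal matchings use only pairs at distance at most $3m$.

Join two points of $Z$ when their distance is at most $3m$. The resulting graph has at most $m$
components, each of diameter at most $7m^2$ in the metric $d$. Number the components, and redefine the distance
between points of components $a\ne b$ to be $7m^2|a-b|$.
This does not change the cost of the optimal matchings.
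The new ground space has doubling dimension $O(D)$ and aspect ratio $O(m^3/\eps^3)$.
Applying Theorem~\ref{thm:summary} to it, with both vectors halved, gives the required
estimates within $O(\eps^3)$. After adjusting $\eps$ by a constant factor, the rest of both proofs is unchanged.
\end{proof}

\subsection{Coresets for clustering}
For $\mu_1,\dots,\mu_n\in\X$ and a set $\mathcal C\subset\X$ of $q$ centers, put
$\operatorname{cost}(\mathcal C)=\sum_iW(\mu_i,\mathcal C)$.
An \emph{$\eps$-coreset} is a weighted subset of the $\mu_i$ whose weighted cost is
$(1\pm\eps)\operatorname{cost}(\mathcal C)$ for every $\mathcal C$.

\begin{theorem}\label{thm:core}
Every list of $n\ge2$ histograms has an $\eps$-coreset of size $O(q^3\,\Sz(\eps)\log n)$.
For $m$-point clouds, the same holds with $m$ in place of $\Delta$.
\end{theorem}
\begin{proof}
We use sensitivity sampling \citep{LS10,FL11} and assume $q\le n$.
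By the total sensitivity bound of \citet{LS10}, which uses only the triangle inequality,
there are $\sigma_i>0$ with $\Sigma:=\sum_i\sigma_i=O(q)$ and
$W(\mu_i,\mathcal C)\le\sigma_i\operatorname{cost}(\mathcal C)$ for all $i$ and $\mathcal C$.
Draw $J$ independent indices with probabilities $\sigma_i/\Sigma$, and give each draw the weight
$\Sigma/(J\sigma_i)$.

Center sets of zero cost need no attention. For any other $\mathcal C$, let $\widetilde W_i$ be the
$(1\pm\eps)$-approximation of $W(\mu_i,\mathcal C)$ obtained by applying Lemma~\ref{lem:entropy} to each center,
and let $F(i)=\widetilde W_i/(\sigma_i\operatorname{cost}(\mathcal C))\in[0,2]$.
A superlevel set of $F$ has the form $\{i:\widetilde W_i>\theta\sigma_i\}$. It is determined by $q$
profiles and the signs of $nq$ affine functions of $(t_1,\dots,t_q,\theta)$.
So there are $\exp(O(q\,\Sz(\eps)\log n))$ such sets in total.

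For a suitable $J=O(\Sigma^2\eps^{-2}q\,\Sz(\eps)\log n)$, Hoeffding's inequality shows that, with positive probability,
each of these sets has empirical frequency within $\eps/\Sigma$ of its probability.
Integrating over the levels, each $F$ then has empirical mean within $2\eps/\Sigma$ of its expectation.
Equivalently, the weighted sum of the sampled $\widetilde W_i$ is within $2\eps\operatorname{cost}(\mathcal C)$
of $\sum_i\widetilde W_i$. The sample is therefore an $O(\eps)$-coreset, and the factor $\eps^{-2}$ is
absorbed into $\Sz(\eps)$.
\end{proof}

\appendix
\section{Smooth local objective proof}\label{app:sur}
We prove Lemma~\ref{lem:sur}. Where $m_v$ dominates $m_u$, a penalty on steep edges enforces the
Lipschitz constraint. Elsewhere the weights are too small for that, but $v$ is negligible.
We cover that region by patches, on which the decoder optimizes by itself.

\paragraph{The scale function.}
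Call a pair $(c,j)$ with $c\in Z_j$ \emph{heavy} if $m_u(B(c,s_j))>w(c,j)/\eta$, and define the
$1$-Lipschitz function
\[
r(x)=\max\Bigl\{32,\ \max_{(c,j)\text{ heavy}}\bigl(2s_j-d(x,c)\bigr)\Bigr\}.
\]
No pair with $s_j\ge\Delta$ is heavy, so $r\le2\Delta$.
From the balls $B(c,s_j)$ of the heavy pairs, select a disjoint family greedily, in order of decreasing radius.
The selected balls, with radii multiplied by $4$, cover $\{r>32\}$. Hence
\begin{equation}\label{eq:vitali}
m_v(\{r>32\})\le\eta\,m_u(Z)\le2\eta .
\end{equation}
An edge $e$ of level $j$ is \emph{visible} if $r(e^-)\le s_j$. In that case $(e^-,j)$ is not heavy, and so
\begin{equation}\label{eq:vis}
(m_u+m_v)\bigl(B(e^-,s_j)\bigr)\le2w_e/\eta .
\end{equation}
An edge is \emph{short} if $|e|<\eta\,r(e^-)$, and \emph{long} otherwise.
A long edge of level $j$ has $r(e^-)\le2^j\eta^{-4}$, so it is visible. A short edge that is not a loop
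has $r(e^-)>32$. Therefore
\begin{equation}\label{eq:ls}
u_e+v_e\le2w_e/\eta\ \text{ for long }e,\qquad\sum_{e\text{ short}}v_e\le2\eta .
\end{equation}

\paragraph{Patches.}
A \emph{patch} is a pair $p=(c,j)$ with $c\in Z_j$ and $16\cdot2^j\le r(c)<64\cdot2^j$. Put
\[
B_p=B(c,8\cdot2^j),\qquad\psi_p(x)=\Bigl(1-\frac{d(x,c)}{4\cdot2^j}\Bigr)_+ .
\]
On $B_p$ we have $8\cdot2^j\le r\le72\cdot2^j$, so each point lies in $2^{O(D)}$ of the balls $B_p$.
Given $x$, choose $j\ge0$ with $24\cdot2^j\le r(x)<48\cdot2^j$.
Then $p=(x_j,j)$ is a patch and $\psi_p(x)\ge1/2$.
Thus $\varphi_p=\psi_p/\sum_{p'}\psi_{p'}$ is a partition of unity.
If $d(x,y)\le r(x)/20$, then every patch with $\varphi_p(x)+\varphi_p(y)>0$ has $x,y\in B_p$, and consequently
\begin{equation}\label{eq:pou}
\sum_p|\varphi_p(x)-\varphi_p(y)|\le2^{O(D)}\,\frac{d(x,y)}{r(x)} .
\end{equation}

For a patch $p=(c,j)$, let $i\ge0$ be the largest integer with $2^i\le\max\{1,\eta^22^j\}$.
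Then $i\le j$ and $2^j<2^{i+1}\eta^{-2}$.
The \emph{anchors} of $p$ are the points of $Z_i\cap B(c,10\cdot2^j)$; one of them is $c$.
Every $y\in B_p$ is within $2\eta^22^j$ of the anchor $y_i$.
Any two anchors, equal or not, are joined by an edge of level $i$. Let $E_p$ be the set of these edges.
Every anchor $x$ satisfies
\begin{equation}\label{eq:anchor}
r(x)\le2^i\eta^{-5},\qquad B_p\subset B(x,s_i/2).
\end{equation}
By the packing bound, $|E_p|\le K$ and each edge belongs to at most $K$ of the sets $E_p$.
Define
\[
\ell_p(h)=\sum_{e\text{ short}}\varphi_p(e^-)\,u_e\nabla h(e),\qquad
m_p=\sum_{e\text{ short}}\varphi_p(e^-)\,u_e .
\]
Then $|\ell_p(h)|$ is at most $m_p$ times the Lipschitz constant of $h$.
By (\ref{eq:anchor}) the edges of $E_p$ are visible, and (\ref{eq:vis}) gives
\begin{equation}\label{eq:mp}
m_p\le2w_g/\eta\qquad(g\in E_p).
\end{equation}

\paragraph{The objective.}
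Let $\lambda=3\eta^{-4}$, and let $H(t)=t^2$ for $0\le t\le1$ and $H(t)=2t-1$ for $t\ge1$. Set
\begin{align*}
\Phi_p(a)&=\max_{h\ 1\text{-Lipschitz}}\Bigl\{\ell_p(h)-\lambda m_p\sum_{g\in E_p}H\bigl(|\nabla h(g)-a_g|\bigr)\Bigr\},\\
\Psi(a)&=\sum_{e\text{ long}}(u_e+v_e)a_e-\lambda\sum_ew_eH\bigl((|a_e|-1)_+\bigr)+\sum_p\Phi_p(a).
\end{align*}
Assign each patch $p=(c,j)$ to the loop at $c$ in $E_p$.
The summand $\Psi_e$ collects the terms indexed by $e$ in the first two sums, and the terms $\Phi_p$ of
the patches assigned to $e$.

\begin{proof}[Proof of Lemma~\ref{lem:sur}(i)]
Let $f^*$ attain $\opt$. Taking $h=f^*$ in every $\Phi_p$ and using (\ref{eq:ls}) gives
$\Psi(\nabla f^*)\ge\opt-2\eta$.
For the upper bound, fix any $f$ and write $\Gamma=\sum_ew_eH((|\nabla f(e)|-1)_+)$.
We construct a nearly $1$-Lipschitz function whose value is nearly $\Psi(\nabla f)$ or more.

\emph{Step 1: truncation.}
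Call $e$ \emph{steep} if $|\nabla f(e)|>1+\eta$. The steep edges have total weight at most $\Gamma/\eta^2$.
Let $U$ be the union of the balls $B(g^-,s_i)$ over all levels $i$ and all steep visible edges $g$ of level $i$.
By (\ref{eq:vis}),
\begin{equation}\label{eq:U}
(m_u+m_v)(U)\le2\Gamma/\eta^3 .
\end{equation}
A point $x\in Z_j$ is \emph{clean at level $j$} if for every $i\ge j$, no level-$i$ edge with endpoint $x_i$ is steep.
A point is \emph{clean} if it is clean at some level. We claim that
\begin{equation}\label{eq:clean}
x\in Z_j,\quad r(x)\le2^j\eta^{-5},\quad B(x,s_j/2)\not\subset U\quad\Longrightarrow\quad x\text{ is clean}.
\end{equation}
Indeed, let $g$ have level $i\ge j$ and endpoint $x_i$.
Then $d(g^-,x)\le2^i\eta^{-3}+2^{i+1}\le s_i/2$, so $r(g^-)\le s_i$ and $g$ is visible.
If $g$ were steep, we would have $B(x,s_j/2)\subset B(g^-,s_i)\subset U$.

Next, $f$ is $(1+\eta)^2$-Lipschitz on the clean points.
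To see this, let $x$ and $y$ be clean at levels $j_1\le j_2$, and consider their canonical path.
An edge $(x_i,x_{i+1},i)$ is a loop if $i<j_1$, and is not steep if $i\ge j_1$.
The same holds for the edges $(y_{i+1},y_i,i)$, with $j_2$ in place of $j_1$.
The middle edge $(x_j,y_j,j)$ is not steep if $j\ge j_1$.
If $j<j_1$, it has the same endpoints as the edge $(x,y,j_1)$, which is not steep.
So the path has no steep edge, and the Lipschitz bound follows from the bound on its length.

By McShane's theorem, there is a $(1+\eta)^2$-Lipschitz function $h_0$ on $Z$ that equals $f$ at all clean points.
Note that $(1+\eta)^2\le2$.

\emph{Step 2: long edges.}
If $e$ is long and $e^-\notin U$, then (\ref{eq:clean}), applied at the level of $e$, shows that both endpoints are clean.
Hence $\nabla f(e)=\nabla h_0(e)$. For the other long edges we use
\[
|\nabla f(e)-\nabla h_0(e)|\le3+(|\nabla f(e)|-1)_+
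\]
together with the inequality $t\le\eta+H(t)/\eta$ for $t\ge0$. By (\ref{eq:ls}) and (\ref{eq:U}),
\begin{equation}\label{eq:long}
\sum_{e\text{ long}}(u_e+v_e)\nabla f(e)\le\sum_{e\text{ long}}(u_e+v_e)\nabla h_0(e)
+\frac{6\Gamma}{\eta^3}+4\eta+\frac{2\Gamma}{\eta^2}.
\end{equation}

\emph{Step 3: patches.}
For each patch $p=(c,j)$, let $h_p$ attain the maximum in $\Phi_p(\nabla f)$, normalized by $h_p(c)=f(c)$.
There are three cases.
\begin{itemize}
\item If $\supp\varphi_p\subset U$, then $\Phi_p(\nabla f)\le m_p\le\ell_p(h_0)+3m_p$. We redefine $h_p=h_0$.
The numbers $m_p$ of these patches sum to at most $m_u(U)$.
\item Otherwise, if $|\nabla h_p(g)-\nabla f(g)|>\eta^2$ for some $g\in E_p$, then
$\Phi_p(\nabla f)\le m_p-3m_p\le\ell_p(h_0)$. Again we redefine $h_p=h_0$.
\item In the remaining case we keep $h_p$, and $\Phi_p(\nabla f)\le\ell_p(h_p)$.
By (\ref{eq:anchor}) and (\ref{eq:clean}) all anchors are clean, so $h_0=f$ on them.
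The edges of $E_p$ leaving $c$ show that $|h_p-h_0|\le10\eta^22^j$ on the anchors.
Since $h_p-h_0$ is $3$-Lipschitz, $|h_p-h_0|\le16\eta^22^j$ on $B_p$.
\end{itemize}
Now every $h_p$ is $(1+\eta)^2$-Lipschitz and satisfies $|h_p-h_0|\le2\eta^2r$ on $B_p$. Moreover,
\begin{equation}\label{eq:patch}
\sum_p\Phi_p(\nabla f)\le\sum_p\ell_p(h_p)+\frac{6\Gamma}{\eta^3}.
\end{equation}

\emph{Step 4: gluing.}
Let $h=\sum_p\varphi_ph_p$, so that $|h-h_0|\le2\eta^2r$ everywhere. For all $x,y$,
\begin{align*}
h(y)-h(x)={}&\sum_p\varphi_p(x)\bigl(h_p(y)-h_p(x)\bigr)\\
&+\sum_p\bigl(\varphi_p(y)-\varphi_p(x)\bigr)\bigl(h_p(y)-h_0(y)\bigr).
\end{align*}
If $d(x,y)\le r(x)/20$, then by (\ref{eq:pou}) and the choice of $\eta$, the second sum has absolute value at most
$2^{O(D)}\eta^2d(x,y)\le\eta\,d(x,y)$.
If $d(x,y)>r(x)/20$, then $r(x)+r(y)\le41\,d(x,y)$, so the increments of $h$ and $h_0$ differ by at most
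$82\eta^2d(x,y)$. Hence $h$ is $(1+O(\eta))$-Lipschitz.

The first of these two cases applies to every short edge, and yields
\[
\sum_p\ell_p(h_p)\le\sum_{e\text{ short}}u_e\nabla h(e)+2\eta .
\]
On a long edge, $|\nabla h(e)-\nabla h_0(e)|\le2\eta^2(r(e^-)+r(e^+))/|e|\le6\eta$.
By (\ref{eq:ls}), adding the terms $v_e\nabla h(e)$ of the short edges changes the total by $O(\eta)$.
Combining these estimates with (\ref{eq:long}) and (\ref{eq:patch}), we obtain
\[
\Psi(\nabla f)\le\sum_e(u_e+v_e)\nabla h(e)+O(\eta)+\Bigl(\frac{14}{\eta^3}-\lambda\Bigr)\Gamma\le\opt+O(\eta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sur}(ii)]
The expression maximized in $\Phi_p$ is jointly concave in $(h,a)$, and $h$ ranges over a convex set.
Hence $\Phi_p$ is concave, and so is $\Psi$.
For fixed $h$, that expression has partial derivatives in $a$ bounded by $2\lambda m_p$, and a
$2\lambda m_p$-Lipschitz Euclidean gradient.
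Thus the concave function $\Phi_p$ is touched from below, at every point, by a quadratic with Hessian $-2\lambda m_pI$
in the coordinates $E_p$. It is therefore differentiable and obeys the same two bounds.

The function $t\mapsto H((|t|-1)_+)$ has a $2$-Lipschitz derivative bounded by $2$.
Now use (\ref{eq:ls}), (\ref{eq:mp}) and the fact that each edge lies in at most $K$ sets $E_p$.
These give $|\Psi'(a)_e|\le K$ and
\[
\Psi(b)\ge\Psi(a)+\langle\Psi'(a),b-a\rangle-\tfrac K2\|b-a\|^2 .
\]
For a concave function, the last inequality implies that $\Psi'$ is $K$-Lipschitz.

Taking $h=0$ for a lower bound, we see that $|\Phi_p(a)|\le m_p(1+2\lambda\sum_{g\in E_p}|a_g|)$.
If $p$ is assigned to $e$, two applications of (\ref{eq:mp}) give
\[
\frac{\Phi_p(a)^2}{w_e}\le Km_p\sum_{g\in E_p}(1+a_g^2)\le K\sum_{g\in E_p}w_g(1+a_g^2).
\]
The other terms of $\Psi_e$ are at most $Kw_e|a_e|$ in absolute value, and $\Psi_e$ has at most $K$ terms.
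Summing over $e$ gives $\sum_e\Psi_e(a)^2/w_e\le K(R+\|a\|^2)$.
Let $\beta$ be the largest of the three constants obtained.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sur}(iii)]
If $e\in E_p$ then $E_p\subset\Nb(e)$, which settles the dependence on $a$.
The record of $e$ contains $v_e$ and $w_e$. The only other dependence on $v$ is through $r$.
Define $\tilde r$ like $r$, but using only the heavy pairs that appear in the record of $e$.
This function is $1$-Lipschitz, is determined by $u$ and the record, and satisfies $\tilde r\le r$. Moreover,
\begin{equation}\label{eq:local}
d(x,e^-)\le40\,r(x)\quad\Longrightarrow\quad\tilde r(x)=r(x).
\end{equation}
Indeed, a heavy pair $(c,i)$ attaining $r(x)$ has $r(x)\le2s_i$ and $d(c,x)\le2s_i$, so $d(c,e^-)\le82s_i$.

We check that $\tilde r$ can be used in place of $r$.
By (\ref{eq:local}), it correctly decides whether $e$ is long.
It also decides whether a pair $(c,j)$ with $d(c,e^-)\le640\cdot2^j$ is a patch: either
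$r(c)\ge16\cdot2^j$ and $\tilde r(c)=r(c)$, or both values are below $16\cdot2^j$.
This identifies the patches $p=(c,j)$ with $e\in E_p$, as they have $d(c,e^-)\le10\cdot2^j$.

To evaluate $\Phi_p$ for such a patch, we need $r(x)$ and $\varphi_p(x)$ at the points $x\in\supp\psi_p$.
These points have $r(x)\ge12\cdot2^j$ and $d(x,e^-)\le14\cdot2^j$, so $\tilde r(x)=r(x)$.
Suppose that $p'=(c',j')$ is a patch according to either $r$ or $\tilde r$, and that $\psi_{p'}(x)>0$.
Then $r(x)<68\cdot2^{j'}$, so $2^j<6\cdot2^{j'}$ and $d(c',e^-)\le88\cdot2^{j'}$.
Hence $p'$ is a patch according to both functions, and $\varphi_p(x)$ is computed correctly.
\end{proof}

\section{Accelerated method proof}\label{app:acc}
\begin{proof}[Proof of Lemma~\ref{lem:acc}]
Put $\alpha_t=(t+1)/2\le T$ and $A_t=t(t+1)/4$. Then
\[
A_{t+1}(1-\theta_t)=A_t,\qquad A_{t+1}\theta_t=\alpha_t,\qquad A_{t+1}\theta_t^2\le1 .
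\]
Since $\|\Psi'\|\le\beta\sqrt R$, each step moves $z_t$ by at most $2T\sqrt R$.
The vectors $a_t$ and $b_t$ are convex combinations of $z_0,\dots,z_t$, so all iterates have norm at most $2T^2\sqrt R$.
Similarly, all iterates are within $T^2\tau/\beta$ of their projections under $P$, which we denote by bars.
Writing $G_t=P\Psi'(\bar b_t)$, we conclude that
\[
\beta(\bar z_{t+1}-\bar z_t)=\alpha_t(G_t+\zeta_t),\qquad\|\zeta_t\|\le2T^2\tau .
\]

Let $a^*=\nabla f^*$, $\omega_t=\Psi(a^*)-\Psi(\bar a_t)$ and $\kappa_t=\|\bar z_t-a^*\|$.
Then $\kappa_0^2\le R$ and $\kappa_t\le3T^2\sqrt R$.
We have $\bar a_{t+1}-\bar b_t=\theta_t(\bar z_{t+1}-\bar z_t)$.
Smoothness at $\bar b_t$, followed by concavity, gives
\[
\Psi(\bar a_{t+1})\ge(1-\theta_t)\Psi(\bar a_t)+\theta_t\Psi(a^*)
+\theta_t\langle G_t,\bar z_{t+1}-a^*\rangle-\frac{\beta\theta_t^2}{2}\|\bar z_{t+1}-\bar z_t\|^2 .
\]
Multiply by $A_{t+1}$, substitute for $\alpha_tG_t$, and use the identity
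\[
2\langle\bar z_{t+1}-\bar z_t,\bar z_{t+1}-a^*\rangle=\|\bar z_{t+1}-\bar z_t\|^2+\kappa_{t+1}^2-\kappa_t^2 .
\]
The result is
\[
A_{t+1}\omega_{t+1}+\frac\beta2\kappa_{t+1}^2\le A_t\omega_t+\frac\beta2\kappa_t^2+\alpha_t\|\zeta_t\|\,\kappa_{t+1}.
\]
Summing over $t$ yields $A_T\omega_T\le\beta R/2+6T^6\tau\sqrt R=\beta R/2+6\eta$, and so $\omega_T\le O(\eta)$.
Since $\bar a_T$ lies in the range of $P$, the two bounds of Lemma~\ref{lem:sur}(i) give $|\Psi(\bar a_T)-\opt|=O(\eta)$.
Finally, $|\Psi(a_T)-\Psi(\bar a_T)|\le T^2\tau\sqrt R\le\eta$.
\end{proof}

\end{document}
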